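\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Average Convergence Rate and Worst-Case Hitting Time of the (1+1) Evolutionary Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reciprocal of the asymptotic average convergence rate of an evolutionary algorithm is a lower bound on its largest expected hitting time. This paper studies how far apart the two can be for the (1+1) algorithm on $n$ bits. With mutation rate $\chi/n$, for any fixed $\chi>0$, their largest ratio over all fitness functions is $2^{n-\Theta(n/\log n)}$. This order is reached on unimodal functions, although all of them have the same asymptotic rate as OneMax. Hence the worst-case expected hitting time on unimodal functions is $2^{n-\Theta(n/\log n)}$; the earlier bounds were about $2^{n/2}$ from below and $O(n2^n)$ from above. The result follows from two bounds that hold whenever the probability of a child is a non-increasing function of its Hamming distance from the parent. A polynomial-time computable unimodal function with expected hitting time $2^{n-o(n)}$ at rate $\chi/n$ is also given.
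\end{abstract}

\section{Introduction}
An evolutionary algorithm (EA) may be judged by how quickly its error shrinks or by how long it takes to reach the optimum. He and Lin~\cite{HeLin} introduced the average convergence rate $R(t)$ for the first purpose. For a convergent EA modeled by a finite Markov chain, they showed that $R(t)$ tends to a limit $R_\infty$ under random initialization, and that $1/R_\infty$ is at most the largest expected hitting time. The rate has since been studied in continuous optimization~\cite{ChenHe}. Their inequality leaves a basic question: how much longer than $1/R_\infty$ can the hitting time be?

For the (1+1) EA this question contains a classical one. Every unimodal function has exactly the same $R_\infty$ as OneMax, so we must ask how hard a unimodal function can be. (The hardest functions without this restriction are studied in~\cite{HeChenYao}.) Earlier lower bounds are of two kinds. The first kind uses long paths~\cite{Horn,Rudolph}. On such a path, Droste, Jansen and Wegener~\cite{DJW} proved a hitting time of order $n^{3/2}2^{\sqrt n}$ for mutation rate $1/n$. The second kind applies to all black-box algorithms. It gives $2^{n/2}$ up to lower-order factors~\cite{Aldous,Aaronson,Zhang} and cannot give more, because random sampling followed by local search attains that bound~\cite{Aldous}. To our knowledge, the best upper bound for the (1+1) EA has been the fitness-level bound $en2^n$.

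This paper shows that the answer to both questions is
\[
2^{\,n-\Theta(n/\log n)} .
\]
So mutation rate $1/n$ always saves a factor $2^{\Omega(n/\log n)}$ over the fitness-level bound, and on some unimodal functions it saves only $2^{O(n/\log n)}$. For rates $p$ between $1/n$ and a small constant, the worst case on unimodal functions is $2^{n-\Theta(n/\log(1/p))}$. Both statements come from one theorem on general mutation operators. The constant hidden in $\Theta$ is not determined.

Paths whose distant parts stay far apart are known as circuit codes~\cite{Klee,Wyner}; for one-bit mutation, snakes of length $\Omega(2^n)$ exist~\cite{Abbott}. A circuit code with separation $2n/\log n$ and rate tending to one already yields time $2^{n-o(n)}$. By sphere packing, however, such a code loses a factor $2^{\Omega(n\log\log n/\log n)}$. Our main point is that the right separation is graded: points whose positions differ by $N$ should be at distance about $\log N/\log n$. We show that every slow fitness landscape contains a long sequence of this kind, and we construct a path of this kind that is nearly as long as possible. The proofs borrow four tools: Harper's isoperimetric theorem~\cite{Harper}, random fragmentation of metric spaces~\cite{CKR,MendelNaor,NaorTao}, Valiant's routing~\cite{Valiant}, and the three-copy device used in robust Gray codes~\cite{LolckPagh}.

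Section~\ref{secDef} gives the definitions. Section~\ref{secAnalysis} proves the upper and lower bounds. Section~\ref{secConn} relates them to $R(t)$ at finite times and to black-box complexity. Section~\ref{secAlt} gives an explicit hard function, and Section~\ref{secEnd} concludes.

\section{Definition and Calculation}
\label{secDef}
We maximize $f:\{0,1\}^n\to\mathbb R$ with Algorithm~\ref{alg}. Write $H(x,y)$ for the Hamming distance and $V(k)$ for the size of a ball of radius $k$ in $\{0,1\}^n$. We use $V(k+l)\le V(k)V(l)$, and $2^k\le V(k)\le(en/k)^k$ for $1\le k\le n$. The symbol $\log$ denotes the binary logarithm.

\begin{algorithm}
\caption{The (1+1) EA}\label{alg}
\begin{algorithmic}[1]
\STATE choose $\Phi_0\in\{0,1\}^n$;
\FOR{$t=0,1,2,\dots$}
\STATE generate a child, which equals $y$ with probability $M_{H(\Phi_t,y)}$;
\STATE let $\Phi_{t+1}$ be the child if it is strictly fitter than $\Phi_t$, and $\Phi_t$ otherwise;
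\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, the mutation operator is \emph{monotone}: $M_1>0$ and $M_1\ge M_2\ge\dots\ge M_n$. Examples are one-bit mutation, standard bit mutation with rate $p\le1/2$, for which $M_k=p^k(1-p)^{n-k}$, and all mixtures of these.

Let $m(x)$ be the expected number of generations needed to reach an optimum from $x$, and let $\|\mathbf m\|_\infty=\max_xm(x)$. With $f_t=\mathrm E[f(\Phi_t)]$, the average convergence rate and the asymptotic average convergence rate~\cite{HeLin} are
\[
R(t)=1-\left(\frac{f_\opt-f_t}{f_\opt-f_0}\right)^{1/t},\qquad R_\infty=1-\rho(\mathbf Q),
\]
where $\rho(\mathbf Q)$ is the spectral radius of the transition matrix restricted to non-optimal points. When the points are sorted by fitness, $\mathbf Q$ is triangular (compare~\cite{HeHeDong}). Therefore
\begin{equation}\label{eqRate}
R_\infty=\min_{x\text{ non-optimal}}\ \sum_{y:\,f(y)>f(x)}M_{H(x,y)} .
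\end{equation}
The EA is \emph{convergent} if $R_\infty>0$.

A function is \emph{unimodal} if it has a unique optimum and every other point has a strictly fitter Hamming neighbor. Then every sum in (\ref{eqRate}) is at least $M_1$, with equality at a best non-optimal point. So $R_\infty=M_1$ for all unimodal functions.

The rate thus depends only on $M_1$. The worst-case hitting time will depend on the following quantity instead.

\begin{definition}
For $s\ge0$, the \emph{reach} $d(s)$ is the largest $k\ge1$ with $M_k\ge2^{-s}$, or $0$ if there is none. The \emph{total reach} is
\[
D(s)=\sum_{j\ge0:\ 2^j\le s}d(2^j).
\]
\end{definition}

Since the mutation probabilities sum to one,
\begin{equation}\label{eqBall}
V(d(s))\le2^s+1,\qquad\text{and hence } d(s)\le s\text{ for integers }s\ge1 .
\end{equation}
For standard bit mutation, $p^k2^{-2pn}\le M_k\le p^k$. Hence
\begin{equation}\label{eqSBM}
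d(s)\le\frac{s}{\log(1/p)}\quad\text{for all }s,\qquad
d(s)\ge\left\lfloor\frac{s-2pn}{\log(1/p)}\right\rfloor\quad\text{for }s\le n .
\end{equation}

\section{Analysis of the Worst Case}
\label{secAnalysis}

\begin{theorem}\label{thMain}
There is an absolute constant $C$ such that the following hold for every $n\ge C$ and every monotone mutation operator.
\begin{enumerate}
\item For every fitness function on which the EA is convergent,
\[
\|\mathbf m\|_\infty\le\frac{n^{3/2}\,2^{\,n-D(n/32)/2}}{R_\infty}.
\]
\item There is a unimodal function on which the expected hitting time under uniform initialization is at least
\[
n^{-C}\,2^{\,n-C\,D(4n)} .
\]
\end{enumerate}
\end{theorem}

The first part needs two lemmas. The first lemma extracts a well-separated sequence from an arbitrary landscape.

\begin{lemma}\label{lemExtract}
Let the EA be convergent and start at a non-optimal point $x_0$. There are distinct points $x_1,\dots,x_L$ with $L\ge R_\infty m(x_0)/4$ such that, for every $i$,
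\begin{equation}\label{eqExtract}
\sum_{j>i}(j-i-1)\,M_{H(x_i,x_j)}\le2R_\infty .
\end{equation}
In particular, $H(x_i,x_j)\le d(s)$ implies $|i-j|\le2^{s+2}$.
\end{lemma}

\begin{IEEEproof}
For non-optimal $x$, let $G(x)$ be the expected number of generations spent at $x$. Put $G=0$ on optimal points. Give $x$ the weight $g(x)=R_\infty G(x)$, so that the total weight is $N=R_\infty m(x_0)$. By (\ref{eqRate}), each non-optimal fitness level is left with probability at least $R_\infty$ per generation, and it is never entered again. So each level has weight at most $1$. Define
\[
\phi(x)=\sum_{y:\,f(y)\le f(x)}g(y),\qquad
\psi(x)=\sum_yM_{H(x,y)}\max\{\phi(y)-\phi(x),0\}.
\]
The points whose $\phi$-value lies in a given interval $[a,a+1)$ have weight at most $2$. Indeed, their lowest level has weight at most $1$, and their other levels together have weight less than $1$.

If $\phi(y)>\phi(x)$, then $f(y)>f(x)$, so the child $y$ is accepted. Thus $\psi(x)$ is the expected increase of $\phi$ in one generation at $x$. The total increase in a run is at most $N$. Hence $\sum_xG(x)\psi(x)\le N$, that is, $\sum_xg(x)\psi(x)\le R_\infty N$.

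By Markov's inequality, the points with $\psi(x)\le2R_\infty$ have weight at least $N/2$. Their $\phi$-values therefore meet at least $N/4$ of the intervals $[a,a+1)$, $a\in\mathbb Z$. Choose one such point from each of these intervals, and number them by increasing $\phi$. Then $\phi(x_j)-\phi(x_i)\ge j-i-1$ for $j>i$, which gives (\ref{eqExtract}).

Finally, let $i<j$ and $H(x_i,x_j)\le d(s)$. Monotonicity gives $M_{H(x_i,x_j)}\ge2^{-s}$. Since $R_\infty\le1$, we get $j-i\le2^{s+1}+1\le2^{s+2}$.
\end{IEEEproof}

The second lemma is a packing bound that accumulates a gain at every scale.

\begin{lemma}\label{lemPack}
Let $x_1,\dots,x_L\in\{0,1\}^n$ be distinct. Let $0=r_0\le r_1\le\dots\le r_J$ be integers, and let $1=N_0\le N_1\le\dots\le N_J$ be powers of two. Suppose that $H(x_i,x_j)\le2r_l$ implies $|i-j|\le N_l$, for every $l$. Choose integers $a_l<n$ with $V(a_l)\ge N_lV(r_l)$, and put
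\[
\Pi_l=\prod_{k=1}^l\left(\frac{n-a_k}{a_k+1}\right)^{r_k-r_{k-1}} .
\]
Then $L\le\max\{N_J,\ 2^{n+J+2}/\Pi_J\}$.
\end{lemma}

\begin{IEEEproof}
Write $A^{+r}$ for the set of points within distance $r$ of $A$. We first show that, for $a<n$,
\begin{equation}\label{eqHarper}
1\le|A|\le V(a)\quad\Longrightarrow\quad|A^{+1}|\ge\frac{n-a}{a+1}\,|A| .
\end{equation}
Write $|A|=\sum_{i<b}\binom ni+\theta\binom nb$ with $b\le a$ and $0<\theta\le1$. Harper's theorem~\cite{Harper} states that, among sets of this size, $|A^{+1}|$ is minimized by a set consisting of all words of weight below $b$ and some words of weight $b$. By counting edges, a fraction $\theta$ of the words of weight $b$ is adjacent to at least a fraction $\theta$ of the words of weight $b+1$. So $|A^{+1}|\ge\sum_{i<b}\binom n{i+1}+\theta\binom n{b+1}$. Since $\binom n{i+1}\ge\frac{n-a}{a+1}\binom ni$ for $i\le a$, this proves (\ref{eqHarper}).

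Call a set of $N_l$ consecutive terms an $l$-window. We claim that every $l$-window $A$ satisfies
\begin{equation}\label{eqWindow}
|A^{+r_l}|\ge2^{-l}N_l\Pi_l .
\end{equation}
This is clear for $l=0$. For $l\ge1$, split $A$ into $(l-1)$-windows and keep every second one, starting with the first. Indices in different kept windows differ by more than $N_{l-1}$, so their $r_{l-1}$-neighborhoods are disjoint. By induction, $|A^{+r_{l-1}}|\ge2^{-l}N_l\Pi_{l-1}$. For $r\le r_l$ we have $|A^{+r}|\le N_lV(r_l)\le V(a_l)$. So (\ref{eqHarper}) may be applied $r_l-r_{l-1}$ times, which gives (\ref{eqWindow}).

If $L\ge N_J$, the same selection gives at least $L/(4N_J)$ $J$-windows with disjoint $r_J$-neighborhoods. Hence $2^n\ge2^{-J-2}L\,\Pi_J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thMain}, part 1]
Let $s_l=2^{l-1}$, $1\le l\le J$, be the powers of two not exceeding $n/32$. Apply Lemma~\ref{lemPack} to the sequence of Lemma~\ref{lemExtract}, with
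\[
r_l=\lfloor d(s_l)/2\rfloor,\qquad N_l=2^{s_l+2},\qquad a_l=2s_l+3 .
\]
By (\ref{eqBall}), $N_lV(r_l)\le2^{2s_l+3}\le V(a_l)$. Also
\[
\frac{n-a_l}{a_l+1}\ge\frac{n-5s_l}{6s_l}\ge2^{J-l+1}.
\]
Summation by parts gives
\[
\log\Pi_J\ge\sum_{l=1}^J(r_l-r_{l-1})(J-l+1)=\sum_{l=1}^Jr_l\ge\frac{D(n/32)-J}{2}.
\]
Since $2^J\le n/16$, it follows that
\[
R_\infty m(x_0)\le4L\le\max\{2^{n/32+4},\ n^{3/2}2^{n-D(n/32)/2}\}.
\]
By (\ref{eqBall}), $D(n/32)\le n/16$, so the second term is the larger one.
\end{IEEEproof}

The second part needs three lemmas. A \emph{walk} is a sequence in which consecutive terms are at distance at most $1$. Repetitions are allowed. Given a walk $y_1,\dots,y_L$ with set of terms $Y$, define
\[
f^+(y)=\max\{i:y_i=y\},\qquad f^-(y)=L+1-\min\{i:y_i=y\}\qquad(y\in Y),
\]
and put $f^+(y)=f^-(y)=-H(y,y_1)$ for $y\notin Y$.

\begin{lemma}\label{lemWalk}
Suppose that $H(y_i,y_j)=k$ implies $|i-j|\le w_k$, for $k=0$ and for every $k$ with $M_k>0$. Let
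\[
\Delta=\sum_{k\ge1:\,M_k>0}M_k\,w_k\min\left\{w_k,\binom nk\right\}.
\]
Then $f^+$ and $f^-$ are unimodal, and for both of them $m(y)\ge(L-f^\pm(y))/\Delta$ on $Y$. For at least one of them, under uniform initialization, the expected hitting time is at least $(L-1-w_0)/(2\Delta)$, and
\begin{equation}\label{eqError}
f_\opt-f_t\ge(L-1-w_0)/2-t\Delta\qquad\text{for all }t .
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $f^+(y)=i\in[1,L)$, then $y_{i+1}$ is a fitter neighbor of $y$. The case of $f^-$ is symmetric. A point outside $Y$ has a neighbor closer to $y_1$, and this neighbor is fitter. So both functions are unimodal, with $f_\opt=L$.

The EA never leaves $Y$. The fitness values on $Y$ are distinct integers. So a point of $Y$ has at most $\min\{w_k,\binom nk\}$ fitter points at distance $k$, and each is fitter by at most $w_k$. The expected gain per generation on $Y$ is therefore at most $\Delta$. Summing the gains up to the hitting time gives $L-f^\pm(y)\le\Delta\,m(y)$.

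Let $Z$ be the first point of $Y$ that the EA visits. It has the same distribution for $f^+$ and $f^-$. Moreover $(L-f^+(Z))+(L-f^-(Z))\ge L-1-w_0$. So for one of the two functions, $\mathrm E[L-f(Z)]\ge(L-1-w_0)/2$. This gives the bound on the hitting time. It also gives (\ref{eqError}), because the error exceeds $L-f(Z)$ before $Y$ is reached and afterwards falls by at most $\Delta$ per generation in expectation.
\end{IEEEproof}

The next lemma produces a long sequence with graded separation, which is not yet a walk. Its random choice is the fragmentation step of~\cite{NaorTao}, which goes back to~\cite{CKR,MendelNaor}.

\begin{lemma}\label{lemOrder}
Let $n\ge8$ and $n/2\le n_0\le n$. There are distinct points $x_1,\dots,x_{L_0}\in\{0,1\}^{n_0}$ with $L_0\ge2^{n_0-16D(4n)}$ such that, for $1\le k\le d(2n)$,
\[
H(x_i,x_j)\le k\quad\Longrightarrow\quad|i-j|\le M_k^{-1/4}.
\]
\end{lemma}

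\begin{IEEEproof}
Let $V_0$ denote the size of a ball in $\{0,1\}^{n_0}$. Put $s_l=n2^{-2^l}$ for $l\ge0$, and let $I$ be the least index with $s_I<1$. For $1\le l\le I$, let $\delta_l=d(4s_{l-1})$, and let $\rho_l$ be the largest integer with $V_0(\rho_l)\le2^{s_l}$. Thus $\delta_1\ge\dots\ge\delta_I$ and $\rho_I=0$.

For each $l$, choose independently a uniformly random ordering of $\{0,1\}^{n_0}$. Let $c_l(x)$ be the first point in this ordering within distance $\rho_l+\delta_l$ of $x$. Keep $x$ if $H(x,c_l(x))\le\rho_l$ for every $l$. This happens with probability $\prod_lV_0(\rho_l)/V_0(\rho_l+\delta_l)$.

To estimate the product, put $z=en_0/(\rho_l+1)$. We have $2^{s_l}<V_0(\rho_l+1)\le z^{\rho_l+1}$ and $e\log z\le3\sqrt z$. Hence $s_l<3n/\sqrt z$, so $\log z\le2^{l+1}+\log9\le2^{l+2}$. For $\rho\ge\rho_l$,
\[
\frac{V_0(\rho+1)}{V_0(\rho)}\le\frac{n_0+1}{\rho+1}\le z .
\]
So $x$ is kept with probability at least $2^{-E}$, where $E=\sum_l2^{l+2}\delta_l$.

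The interval $[4s_0,4n)$ contains one power of two. For $2\le l\le I$, the interval $[4s_{l-1},4s_{l-2})$ contains $2^{l-2}$ powers of two. These intervals are disjoint subsets of $[4,4n)$, and the reach is at least $\delta_l$ on the $l$th one. Hence $E\le16D(4n)$. Fix orderings for which at least $2^{n_0-E}$ points are kept. Sort the kept points lexicographically by $(c_1(x),\dots,c_I(x))$.

Suppose that kept points $x,x'$ satisfy $H(x,x')\le\delta_l$. Then $c_l(x)$ is within $\rho_l+\delta_l$ of $x'$, so $c_l(x')$ comes no later than $c_l(x)$. By symmetry they are equal. The same holds for $c_1,\dots,c_{l-1}$. All points sorted between $x$ and $x'$ share these labels, so they lie in one ball of radius $\rho_l$. Thus the indices of $x$ and $x'$ differ by less than $V_0(\rho_l)$.

Given $1\le k\le d(2n)$, put $\sigma=\frac14\log(1/M_k)\le s_0$. Take the largest $l\le I$ with $\sigma\le s_{l-1}$. Then $k\le\delta_l$. Also $V_0(\rho_l)\le2^\sigma$, because either $s_l<\sigma$ or $\rho_l=0$. This proves the lemma.
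\end{IEEEproof}

The last lemma removes short-range shortcuts from a walk. It stores three copies of a check word, as in~\cite{LolckPagh}.

\begin{lemma}\label{lemRegister}
Let $u_1,\dots,u_S$ be a walk, and let $h_1,\dots,h_S\in\{0,1\}^{n_2}$ satisfy
\begin{equation}\label{eqCheck}
H(u_i,u_j)+H(h_i,h_j)>d_1+2\qquad(i\ne j).
\end{equation}
Put $B=3n_2+1$. There is a walk $y_1,\dots,y_L$ on $3n_2$ more bits, with $L=(S-1)B+1$, such that the first component of $y_i$ is $u_{1+\lceil(i-1)/B\rceil}$, and $H(y_i,y_j)\le d_1$ implies $|i-j|\le2B$.
\end{lemma}

\begin{IEEEproof}
Block $a$ of the new walk goes from $(u_a,h_a,h_a,h_a)$ to $(u_{a+1},h_{a+1},h_{a+1},h_{a+1})$ in $B$ steps. It first updates the first component. It then rewrites the three registers one after another, one coordinate per step. At every term of block $a$, at least two registers hold $h_a$ or $h_{a+1}$.

Take terms from blocks $a$ and $a'$ with $|a-a'|\ge2$. Some register holds $h_c$ in the first term and $h_{c'}$ in the second, where $c\in\{a,a+1\}$ and $c'\in\{a',a'+1\}$. Then $c\ne c'$, and the first components are within distance $1$ of $u_c$ and $u_{c'}$. By (\ref{eqCheck}), the two terms are at distance more than $d_1$.
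\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thMain}, part 2]
Write $D=D(4n)$ and $d_0=\max\{1,d(2n)\}$, so that $d_0\le D+1$. Fix a small absolute constant $\varepsilon>0$, and let $n$ be large. Every unimodal function has expected hitting time at least $1/2$ under uniform initialization. So the claim is trivial for large $C$ if $d_0>\varepsilon n$. Assume $d_0\le\varepsilon n$.

\emph{Step 1: dividing the bits.} Put
\[
n_1=16\lceil\log V(d_0)\rceil,\quad d_1=d(4n_1),\quad n_2=\lceil\log(n^6V(d_1)^2)\rceil,\quad n_0=n-n_1-3n_2 .
\]
With $\xi=en/d_0$ we have $n_1\le32d_0\log\xi$. For small $\varepsilon$ this gives $n/n_1\ge2\sqrt\xi\ge8$. Consequently $d_1\le d_0$. Since $V(d_0)>n$, we also get $n_2\le n_1$ and $n_0\ge n/2$.

The interval $[4n_1,4n]$ contains at least $\lfloor\log(n/n_1)\rfloor\ge\frac12\log\xi$ powers of two, and each contributes at least $d_1$ to $D$. So $d_1\log\xi\le2D$. If $d_1\ge1$, then
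\[
\log V(d_1)\le d_1\log\xi+d_1\log(d_0/d_1)\le2D+d_0\le3D+1 .
\]
The final bound also holds if $d_1=0$. Hence
\begin{equation}\label{eqCost}
3n_2\le18D+18\log n+9 .
\end{equation}

\emph{Step 2: connecting the points.} Take $x_1,\dots,x_{L_0}\in\{0,1\}^{n_0}$ from Lemma~\ref{lemOrder}. Following~\cite{Valiant}, choose independent uniform points $v_i$. Let $P_i$ go from $x_i$ to $v_i$ and then to $x_{i+1}$, correcting the coordinates from left to right on each leg.

Fix a point $x$ and a number $j$. A first leg can be at $x$ after $j$ coordinates only if $x_i$ agrees with $x$ on the remaining coordinates. There are at most $2^j$ such $i$, and each succeeds with probability $2^{-j}$. Second legs are symmetric. So the number of paths through $x$ is a sum of independent indicators with mean at most $2(n+1)$. By Chernoff's bound it exceeds $n^2$ with probability at most $2^{-n^2}$. We may thus fix the paths so that every point lies on at most $n^2$ of them.

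Say that two paths conflict if they come within distance $d_0$ of each other. A path conflicts with at most $(2n+1)n^2V(d_0)$ others. Color the paths greedily with at most $n^4V(d_0)$ colors, so that conflicting paths have different colors.

Assign to each color a word of weight $n_1/4$ in $\{0,1\}^{n_1}$, called its \emph{port}, so that distinct ports are at distance more than $2d_0$. A greedy choice succeeds because
\[
\binom{n_1}{n_1/4}\ge2^{n_1/2}\ge V(d_0)^8\ge n^4V(d_0)\,V(2d_0).
\]
Let $z_i$ be the port of the color of $P_i$. The \emph{arm} of a port is a fixed shortest path from it to the all-ones word. After $h$ steps, an arm is at distance at least $\max\{h,2d_0+1-h\}>d_0$ from every other port.

The \emph{tour} is the depth-first traversal of a spanning tree of the words of weight at least $n_1/2$, starting and ending at the all-ones word. It has between $2^{n_1-1}$ and $2^{n_1+1}$ terms and visits each word at most $n_1+1$ times. It stays at distance at least $n_1/4>d_0$ from every port.

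Define a walk $u_1,\dots,u_S$ in $\{0,1\}^{n_0}\times\{0,1\}^{n_1}$ in stages $i=1,\dots,L_0$. Stage $i$ has four parts:
\begin{enumerate}
\item[(a)] with first component $x_i$, ascend the arm of $z_{i-1}$;
\item[(b)] with first component $x_i$, make the tour;
\item[(c)] with first component $x_i$, descend the arm of $z_i$;
\item[(d)] with second component $z_i$, follow $P_i$.
\end{enumerate}
The first stage omits (a), and the last omits (c) and (d). Each stage has between $2^{n_1-1}$ and $3\cdot2^{n_1}$ terms.

Suppose that terms from stages $i$ and $i'$ are at distance $k\le d_0$. We claim that
\begin{equation}\label{eqStage}
H(x_i,x_{i'})\le k\qquad\text{or}\qquad|i-i'|\le1 .
\end{equation}
If neither term belongs to a part (d), the first alternative holds. Otherwise, say the term from stage $i$ belongs to part (d). The second component of the other term is within $d_0$ of $z_i$. So that term is not in a part (b), and it does not use the arm of another port. Hence, for some $j\in\{i'-1,i'\}$, we have $z_j=z_i$ and the first component of that term lies on $P_j$. The paths $P_i$ and $P_j$ then have the same color and come within distance $d_0$. So $j=i$, which proves (\ref{eqStage}).

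With $k=0$, (\ref{eqStage}) shows that a point occurs in at most two stages. It occurs $O(n)$ times in each, so at most $n^2$ times in all.

\emph{Step 3: adding the registers.} Color the indices $1,\dots,S$ greedily with at most $n^2V(d_1+2)$ colors, so that distinct indices $i,j$ with $H(u_i,u_j)\le d_1+2$ have different colors. Since $2^{n_2}\ge n^2V(d_1+2)^2$, the colors can be represented greedily by words of length $n_2$ at mutual distance more than $d_1+2$. These words satisfy (\ref{eqCheck}). Lemma~\ref{lemRegister} now gives a walk $y_1,\dots,y_L$ in $\{0,1\}^n$, with $B\le n$. By Lemma~\ref{lemOrder} and (\ref{eqCost}),
\begin{equation}\label{eqLength}
2^{-10}n^{-18}\,2^{n-34D}\le L_02^{n_1-1}\le L\le3n2^n .
\end{equation}

\emph{Step 4: bounding the progress.} Let $H(y_i,y_j)=k$, where $k=0$ or $M_k>0$. There are three cases.
\begin{itemize}
\item If $k\le d_1$, then $|i-j|\le2n$ by Lemma~\ref{lemRegister}.
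\item If $d_1<k\le d(2n)$, then $2^{n_1}<M_k^{-1/4}$. By (\ref{eqStage}) and Lemma~\ref{lemOrder}, the two stage numbers differ by at most $M_k^{-1/4}$. Hence
\[
|i-j|\le B\bigl(3\cdot2^{n_1}(M_k^{-1/4}+1)+1\bigr)\le7nM_k^{-1/2}.
\]
\item If $k>d(2n)$, then $2^n<M_k^{-1/2}$, so $|i-j|\le L\le3nM_k^{-1/2}$.
\end{itemize}
Lemma~\ref{lemWalk} therefore applies with $w_0=2n$ and $w_k=7nM_k^{-1/2}$, and $\Delta\le49n^3$. If $L\ge8n$, it gives an expected hitting time of at least $L/(196n^3)$. If $L<8n$, this bound is below $1/2$ and holds trivially. The claim follows from (\ref{eqLength}).
\end{IEEEproof}

Let $W$ denote the supremum of the expected hitting time over all unimodal functions. The following bounds hold whether the start is uniform or worst possible.

\begin{corollary}\label{corMain}
Let $n$ be sufficiently large.
\begin{enumerate}
\item Suppose that $M_1\ge n^{-A}$ and that $d(2s)\le A\,d(s)+A$ for all $s\ge1$. Then, with $C'$ depending only on $A$,
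\[
n^{-C'}2^{\,n-C'D(n)}\le W\le n^{C'}2^{\,n-D(n)/C'} .
\]
\item There is an absolute constant $p_0>0$ such that standard bit mutation has $W=2^{n-\Theta(n/\log(1/p))}$, uniformly for $1/n\le p\le p_0$.
\item For standard bit mutation with $p=\chi/n$ and fixed $\chi>0$, both $W$ and $\sup_fR_\infty\|\mathbf m\|_\infty$ equal $2^{n-\Theta(n/\log n)}$. The supremum is over all $f$ on which the EA is convergent. Moreover, uniformly over these $f$,
\begin{equation}\label{eqPi}
R_\infty\|\mathbf m\|_\infty\le2^n\exp\left(-\Bigl(\frac{\pi^2}{12}-o(1)\Bigr)\frac n{\ln n}\right).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) The sum $D(4n)$ has seven more terms than $D(n/32)$. By the doubling condition, $D(4n)=O(D(n/32)+1)$, with a constant depending on $A$. Apply Theorem~\ref{thMain} with $R_\infty=M_1$.

2) By (\ref{eqSBM}), $D(4n)\le8n/\log(1/p)$. For $p\le1/256$ it also gives $D(n/32)\ge d(n/64)\ge n/(128\log(1/p))-1$. Further, $\log(1/M_1)\le2pn+\log n$. Since $p\log(1/p)\to0$ as $p\to0$, Theorem~\ref{thMain} gives the claim for small $p_0$.

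3) Here $M_1=\Theta(1/n)$ and $D(4n)=O(n/\log n)$. The lower bounds follow from part 2 of Theorem~\ref{thMain}, and the upper bounds follow from (\ref{eqPi}).

To prove (\ref{eqPi}), fix an integer $K\ge2$. For $1\le l<K$, put $s_l=\lfloor ln/K\rfloor$, $N_l=2^{s_l+2}$ and $r_l=\lfloor d(s_l)/2\rfloor$. By (\ref{eqSBM}), $r_l=(1+o(1))\,ln/(2K\log n)$, so $V(r_l)=2^{o(n)}$. Let $\eta$ be the binary entropy function, and define $\alpha_l<1/2$ by $\eta(\alpha_l)=l/K$. In Lemma~\ref{lemPack} we may take $a_l=(\alpha_l+o(1))n$. Then
\[
\ln\Pi_{K-1}=(1+o(1))\,\frac n{2\log n}\cdot\frac1K\sum_{l=1}^{K-1}\ln\frac{1-\alpha_l}{\alpha_l}.
\]
As $K\to\infty$, the Riemann sum tends to
\[
\int_0^{1/2}\ln\frac{1-\alpha}\alpha\,\eta'(\alpha)\,d\alpha=\frac1{\ln2}\int_0^{1/2}\ln^2\frac{1-\alpha}\alpha\,d\alpha=\frac{\pi^2}{6\ln2}.
\]
For each fixed $K$, the term $N_{K-1}\le2^{n-n/K+2}$ is negligible. Lemmas~\ref{lemExtract} and~\ref{lemPack} now give (\ref{eqPi}).
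\end{IEEEproof}

The bounds on $W$ also hold if children of equal fitness are accepted. Lemma~\ref{lemExtract}, with $M_1$ in place of $R_\infty$, only needs each level to be left with probability at least $M_1$. In Lemma~\ref{lemWalk}, ties occur only outside $Y$, where $f^+$ and $f^-$ agree.

\section{Connections}
\label{secConn}
It was suggested in~\cite{HeLin} that $R_\infty$ be estimated by $R(t)$ at a large $t$. The construction above shows how large $t$ may have to be, even on a unimodal function.

\begin{corollary}
Use standard bit mutation with $p=\chi/n$, $\chi>0$ fixed, and uniform initialization. For large $n$ there is a unimodal function with $R_\infty=\Theta(1/n)$ and
\[
R(t)\le2/t\qquad\text{for all }1\le t\le2^{\,n-O(n/\log n)} .
\]
\end{corollary}

\begin{IEEEproof}
Take the function from part 2 of Theorem~\ref{thMain}. It has $L\ge2^{n-O(n/\log n)}$, $w_0=2n$, $\Delta\le49n^3$ and $f_\opt-f_0\le L+n$. For $t\le L/(196n^3)$, (\ref{eqError}) gives $f_\opt-f_t\ge(f_\opt-f_0)/5$. Hence $R(t)\le1-5^{-1/t}\le2/t$.
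\end{IEEEproof}

The second connection is with black-box complexity. A small probability of a uniformly random child changes the worst case completely. The mechanism is that of Aldous's algorithm~\cite{Aldous}, and Lemma~\ref{lemExtract} gives it for every fitness function.

\begin{theorem}\label{thHeavy}
Suppose that the operator is monotone and that $M_n\ge\gamma2^{-n}$ with $\gamma>0$. Then, for every non-constant $f$,
\[
\|\mathbf m\|_\infty\le\frac8{R_\infty}+8\sqrt{\frac{2^n}{\gamma R_\infty}} .
\]
\end{theorem}

\begin{IEEEproof}
Taking $i=1$ in (\ref{eqExtract}) gives $\gamma2^{-n}(L-1)(L-2)/2\le2R_\infty$. Thus $L\le2+2\sqrt{R_\infty2^n/\gamma}$. Now use $m(x_0)\le4L/R_\infty$.
\end{IEEEproof}

For example, let $n$ be even. The heavy-tailed operator of~\cite{FastGA} uses the rate $a/n$, $1\le a\le n/2$, with probability proportional to $a^{-\beta}$, where $\beta>1$ is fixed. It has $M_1=\Theta(1/n)$, and we may take $\gamma=\Theta(n^{-\beta})$. Hence $W=O(n^{(\beta+1)/2}2^{n/2})$, which is optimal among all black-box algorithms up to a polynomial factor~\cite{Aaronson,Zhang}. On every unimodal function this operator and rate $1/n$ have asymptotic average convergence rates of the same order. Yet their worst-case hitting times are $2^{n/2+o(n)}$ and $2^{n-o(n)}$.

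\section{Alternative Construction}
\label{secAlt}
The function in Theorem~\ref{thMain} is obtained by random choices and need not have a short description. With a weaker second-order term, a hard function can be given explicitly.

\begin{theorem}
There is a family of unimodal functions $f_n$, computable in deterministic polynomial time, with the following property. For every fixed $\chi>0$, the (1+1) EA with mutation rate $\chi/n$ and uniform initialization has expected hitting time at least
\[
2^{\,n-O(n\log\log n/\sqrt{\log n})} .
\]
\end{theorem}

\begin{IEEEproof}
Let $n$ be large. Put $d_1=\lceil2n/\log n\rceil$, $\ell=\lceil\log n\rceil$ and $\delta=2/\sqrt{\log n}$. We use a concatenated code~\cite{Forney}. The inner code is a binary linear code of dimension $\ell$, relative distance at least $\delta$ and length $\ell'=\ell(1+O(\delta\log(1/\delta)))$. Varshamov's greedy procedure finds it in time $2^{O(\ell)}$. The outer code is a Reed--Solomon code over $\mathbb F_{2^\ell}$ of length $\lfloor n/\ell'\rfloor$ and distance $\lceil\delta\lfloor n/\ell'\rfloor\rceil$.

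The resulting binary linear code has length $n'\in(n-\ell',n]$, distance at least $\delta^2n'>d_1+2$, and redundancy $n_2=O(n\delta\log(1/\delta))$. Put it in systematic form and fix $2n_2$ message bits to zero. This gives a linear map $h:\{0,1\}^k\to\{0,1\}^{n_2}$, where $k=n'-3n_2$, such that
\[
H(u,u')+H(h(u),h(u'))>d_1+2\qquad(u\ne u').
\]

Call the first $q=\lceil\log^2n\rceil$ message bits \emph{flags}. The walk $u_1,\dots,u_S$ starts at zero, sets the flags one at a time, and then runs through the reflected Gray code on the other $k-q$ bits. Its terms are distinct. Apply Lemma~\ref{lemRegister} with $h_i=h(u_i)$, and pad with zeros to length $n$. Let $f_n$ be the function $f^+$ of the resulting walk. Then $y_1=0^n$ and $2^{k-q}\le L\le n2^n$.

The first component of a point determines the at most two blocks in which the point can occur. These blocks can be found by inverting the Gray code and then listed. So $f_n$ is computable in polynomial time.

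In Lemma~\ref{lemWalk}, take $w_j=2n$ for $j\le d_1$ and $w_j=L$ otherwise. Mutation flips more than $d_1$ bits with probability at most $\chi^{d_1}/d_1!=2^{-(2-o(1))n}$. Hence $\Delta\le2n+1$.

It remains to locate the first point of $Y$ that is sampled. Until that moment, the run coincides with a run on $-H(x,0^n)$. That run reaches $0^n\in Y$ in expected time $O(n\log n)$. With probability $1-o(1)$, it does so within $n^2$ generations, starts with weight at most $3n/5$, and samples no point of weight above $2n/3$ in those generations. By symmetry, each point that it samples is uniform given its weight. So a given sample has weight at most $2n/3$ and all flags set with probability at most $(2/3)^q$.

By a union bound, with probability $1-o(1)$ the first sampled point of $Y$ has a zero flag. Its fitness is then at most $qn+1$. By Lemma~\ref{lemWalk}, the expected hitting time is at least $(1-o(1))(L-qn-1)/(2n+1)$. Since $n-(k-q)=O(n_2)$, the theorem follows.
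\end{IEEEproof}

\section{Conclusions}
\label{secEnd}
For the (1+1) EA with mutation rate $\chi/n$, the largest expected hitting time exceeds $1/R_\infty$ by a factor of at most $2^{n-\Theta(n/\log n)}$. Unimodal functions reach this order, and it is also the worst-case hitting time on that class. For monotone operators that satisfy a doubling condition and have $M_1\ge n^{-O(1)}$, the total reach $D(n)$ determines the saving in the exponent up to a constant factor and an additive $O(\log n)$.

Three questions remain open. The first is the constant in the saving $\Theta(n/\ln n)$; in the normalization of (\ref{eqPi}), we have shown only that it is at least $\pi^2/12$ and bounded. The second is whether a polynomial-time computable function can reach the optimal order. The third is to find the corresponding worst case for EAs with crossover, to which the present arguments do not apply.

\end{document}
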